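# A SHORT PROOF OF ARIMOTO'S THEOREM ON THE ESTIMATION OF A PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a bounded function agree with its Taylor polynomial of degree $\nu$ to the order $q+\nu$ at one point, and let the kernels $K_\lambda$ have bounded $L_1$ norms and $r$-th absolute moments $O(\lambda^{-r})$, where $r\ge\nu$. The main theorem of ARIMOTO (1972) states that the integral of the Taylor remainder against $K_\lambda$ is $O(\lambda^{-\theta})$, where $\theta=\min(r,q+\nu)$. We prove it by one pointwise bound and one chain of inequalities, without splitting an integral or separating the two values of $\theta$.

The mean square error bound for density estimates with suitably decaying kernels of order $\nu$ follows at once. We also prove the companion theorem that Arimoto stated without proof, with a correction that is needed in its borderline case.

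## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ with density $f$. For a family of bounded Borel kernels $K_\lambda$ with integral one, consider the estimate

$$
p_{n,\lambda}(x)=\frac1n\sum_{k=1}^nK_\lambda(x-X_k). \tag{1.1}
$$

Its mean and variance satisfy

$$
Ep_{n,\lambda}(x)=\int f(x+u)K_\lambda(-u)\,du, \tag{1.2}
$$

$$
\operatorname{var}p_{n,\lambda}(x)\le\frac1n\int f(x+u)K_\lambda^2(-u)\,du. \tag{1.3}
$$

Throughout, $x$ is fixed, functions are Borel measurable, and integrals without limits extend over the real line.

These estimates go back to ROSENBLATT (1956) and PARZEN (1962). ARIMOTO (1972) bounded the bias for kernels that need not have the form $\lambda K(\lambda u)$, assuming smoothness at $x$ only. Other rates for general kernels are in WALTER and BLUM (1979). Our subject is Arimoto's Theorem 2, which gives the order of consistency announced in his introduction. We keep his numbering of the theorems. The proof of Theorem 2 below can be read by itself.

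Arimoto's proof, in his formulas (2.17)–(2.26), is the only earlier proof of the full statement known to us. It divides the remainder into three integrals. The first is treated in two cases, one of which needs a further division at $|u|=1/\lambda$, and the other two need separate tail estimates. SKORSKI (2019), in a related multivariate result under local smoothness, also estimates a near and a far integral separately.

Shorter arguments are known under stronger assumptions. TSYBAKOV (2009, Proposition 1.2) integrates the Taylor remainder directly, for a globally Hölder density and dilations of one kernel with a finite absolute moment of order $q+\nu$. The same computation is used for wavelets (JAFFARD 1991; MALLAT 2009, Section 6.1). These arguments do not treat general families of kernels or the range $r<q+\nu$, where the moment they use may be infinite.

Our simplification is to pass to the exponent $\theta=\min(r,q+\nu)$ *before* integrating. The single power $|u|^\theta$ dominates the Taylor remainder on the whole line, and its integral against $|K_\lambda|$ is controlled by the hypotheses. Thus the full theorem needs only one integration, as the textbook special case does.

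The devices used are classical. Turning a local bound into a global one by boundedness is the idea of the proof of Korovkin's theorem (KOROVKIN 1960), and is familiar for pointwise Hölder classes. The weight $1+|\lambda u|^r$ occurs with $r=2$ in SHISHA and MOND (1968). Arimoto's formula (2.22) is essentially the integrated form of the inequality $t^\theta\le1+t^r$. For Theorem 1 we write a symmetric decreasing majorant as a mixture of indicators of intervals, as is usual for approximate identities (cf. STEIN 1970, Chapter III).

## 2. Main Results

We begin with the companion theorem, in which smoothness is measured by total variation.

**THEOREM 1.** *Let $\alpha>0$ and $\beta\ge0$. Assume that*

(i) *for a constant $B$ and all large $\lambda$,*

$$
|K_\lambda(u)|\le B\lambda\min(1,|\lambda u|^{-1-\alpha}), \tag{2.1}
$$

(ii) *$F$ is bounded and non-decreasing, with a finite derivative $f(x)$ at $x$, and*

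(iii) *as $h\downarrow0$,*

$$
V(h)=\int_{[-h,h]}|d\{F(x+u)-f(x)u\}|=o(h^{1+\beta}). \tag{2.2}
$$

*Then, as $\lambda\to\infty$,*

$$
S_\lambda=\int K_\lambda(x-u)\,dF(u)-f(x)\int K_\lambda(u)\,du=
\begin{cases}
o(\lambda^{-\beta}),&\alpha>\beta,\\
o(\lambda^{-\alpha}\log\lambda),&\alpha=\beta,\\
O(\lambda^{-\alpha}),&\alpha<\beta.
\end{cases} \tag{2.3}
$$

*Proof.* We have $S_\lambda=\int K_\lambda(-u)\,d\{F(x+u)-f(x)u\}$, and the right side of (2.1) equals

$$
B(1+\alpha)\lambda^{-\alpha}\int_{\max(|u|,1/\lambda)}^\infty h^{-2-\alpha}\,dh.
$$

Tonelli's theorem therefore gives

$$
|S_\lambda|\le B(1+\alpha)\lambda^{-\alpha}\int_{1/\lambda}^\infty V(h)h^{-2-\alpha}\,dh. \tag{2.4}
$$

The integral converges at infinity, where $V(h)=O(h)$. Near zero its integrand is $o(h^{\beta-\alpha-1})$. Hence in the three cases it is $o(\lambda^{\alpha-\beta})$, $o(\log\lambda)$ and $O(1)$, respectively. ∎

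Arimoto also assumes that $F$ has no singular component, which is not needed. We have read his condition (2.3) as a condition on small $h$, as is evidently intended.

For $\alpha=\beta$ he states the bound $O(\lambda^{-\alpha})$, which is false. Take $x=0$ and $K_\lambda(u)=\lambda\min(1,|\lambda u|^{-1-\alpha})$. Let $F$ have density $|u|^\alpha/\log(1/|u|)$ on $0<|u|\le1/e$, and zero elsewhere. Then (2.2) holds with $\beta=\alpha$, but for $\lambda>e$

$$
S_\lambda\ge2\lambda^{-\alpha}\int_{1/\lambda}^{1/e}\frac{du}{u\log(1/u)}=2\lambda^{-\alpha}\log\log\lambda .
$$

We now come to the main theorem.

**THEOREM 2.** *Assume that*

(i) *for some $r\ge0$, constants $C_0,C_1$ and all large $\lambda$,*

$$
\int|K_\lambda(u)|\,du\le C_0,\qquad\int|u|^r|K_\lambda(u)|\,du\le\frac{C_1}{\lambda^r}, \tag{2.5}
$$

(ii) *$|f|\le M$, and $f$ has a $\nu$-th derivative at $x$, where $\nu$ is an integer with $0\le\nu\le r$, and*

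(iii) *for some $0\le q\le1$, $\delta>0$ and $C$, the remainder*

$$
D(u)=f(x+u)-\sum_{k=0}^{\nu}\frac{f^{(k)}(x)}{k!}u^k \tag{2.6}
$$

*satisfies $|D(u)|\le C|u|^{q+\nu}$ for $|u|\le\delta$.*

*Then, with $\theta=\min(r,q+\nu)$,*

$$
R_\lambda=\int D(u)K_\lambda(u)\,du=O(\lambda^{-\theta})\qquad(\lambda\to\infty). \tag{2.7}
$$

*Proof.* The quotient $|D(u)|/|u|^\theta$ is bounded on $0<|u|\le\delta$ by (iii), since $\theta\le q+\nu$. It is bounded on $|u|>\delta$ because $D$ is a bounded function minus a polynomial of degree at most $\nu\le\theta$. Let $A$ be its supremum over $u\ne0$. As $0\le\theta\le r$, we have $t^\theta\le1+t^r$ for $t\ge0$, and so

$$
\lambda^\theta|R_\lambda|\le A\int|\lambda u|^\theta|K_\lambda(u)|\,du\le A\int(1+|\lambda u|^r)|K_\lambda(u)|\,du\le A(C_0+C_1).\qquad∎ \tag{2.8}
$$

The next two remarks are not part of the proof. They show that nothing valid in the original statement has been lost.

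*Remark 1.* Arimoto writes the first condition in (2.5) as $\int|K_\lambda(u)|\,du<\infty$. If $r\le q+\nu$, our proof needs no uniformity in this condition: then $\theta=r$, and the first integral in (2.8) is already at most $C_1$.

If $r>q+\nu$, the bound has to be uniform in $\lambda$. His formula (2.22) uses this, and the theorem fails without it. Indeed, let $x=0$, $\nu=0$, $q=1$, $r=2$, and let $f(u)=2u$ on $[0,1]$, with $f=0$ elsewhere. For $\lambda\ge1$ put

$$
K_\lambda=\lambda^4\,\mathbf 1_{(0,\lambda^{-2})}-(\lambda^4-\lambda^2)\,\mathbf 1_{(-\lambda^{-2},0)} .
$$

Each $K_\lambda$ is bounded and integrable, has integral one, and satisfies $\int u^2|K_\lambda(u)|\,du\le\lambda^{-2}$. Yet $R_\lambda=1$.

*Remark 2.* For $r>q+\nu$, Arimoto's intermediate formula (2.21) has $o$ in place of $O$. This does not follow from (iii). With $x,\nu,q,r,f$ as in Remark 1 and $K_\lambda=\lambda\mathbf 1_{(0,1/\lambda)}$, we have $R_\lambda=1/\lambda$ for $\lambda\ge1$.

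The bound $o(\lambda^{-\theta})$ does hold if $r>q+\nu$ and $D(u)=o(|u|^{q+\nu})$ as $u\to0$. In that case, for every $\varepsilon>0$ there is an $A_\varepsilon$ such that $|D(u)|\le\varepsilon|u|^\theta+A_\varepsilon|u|^r$ for all $u$. Integrating as in (2.8) gives $\lambda^\theta|R_\lambda|\le\varepsilon(C_0+C_1)+A_\varepsilon C_1\lambda^{\theta-r}$.

Theorem 2 applies to the two classes of kernels in Arimoto's Corollaries 3 and 4.

**COROLLARY 1.** *Under* (ii) *and* (iii) *of Theorem 2, both* (2.5) *and* (2.7) *hold if either*

(a) *$K_\lambda(u)=\lambda K(\lambda u)$, where $(1+|u|^r)K(u)$ is integrable, or*

(b) *$K_\lambda$ satisfies* (2.1) *with $\alpha>r$.*

*Proof.* Substitute $v=\lambda u$ in $\int(1+|\lambda u|^r)|K_\lambda(u)|\,du$. In case (a) the result is $\int(1+|v|^r)|K(v)|\,dv$. In case (b) it is at most $B\int(1+|v|^r)\min(1,|v|^{-1-\alpha})\,dv$. Both are finite and independent of $\lambda$, so (2.5) holds and Theorem 2 applies. ∎

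Finally we obtain the order of consistency in Arimoto's Corollary 6. As in his argument, this is an upper bound on the error, and convergence of the normalized error is not asserted.

**COROLLARY 2.** *Assume that*

(i) *the probability density $f$ satisfies* (ii) *and* (iii) *of Theorem 2, with $\theta=\min(r,q+\nu)>0$, and*

(ii) *$K_\lambda$ satisfies* (2.1) *with $\alpha>r$ and is of order $\nu$, that is,*

$$
\int K_\lambda(u)\,du=1,\qquad\int u^kK_\lambda(u)\,du=0\quad(1\le k\le\nu). \tag{2.9}
$$

*Then, for $\lambda_n\sim n^{1/(1+2\theta)}$,*

$$
E|p_{n,\lambda_n}(x)-f(x)|^2=O\big(n^{-2\theta/(1+2\theta)}\big). \tag{2.10}
$$

*Proof.* By (1.2) and (2.9), the bias is $\int D(u)K_\lambda(-u)\,du$. This is $O(\lambda^{-\theta})$ by Corollary 1, since $K_\lambda(-u)$ also satisfies (2.1). By (1.3), (2.1) and (2.5), the variance is at most $MBC_0\lambda/n$. The mean square error is therefore $O(\lambda^{-2\theta}+\lambda/n)$, and we put $\lambda=\lambda_n$. ∎

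## REFERENCES

- ARIMOTO, A., (1972): On the Estimation of the Probability Density of a Distribution Function, *Keio Engineering Reports*, vol. 25, no. 9, pp. 113–121.
- JAFFARD, S., (1991): Pointwise Smoothness, Two-Microlocalization and Wavelet Coefficients, *Publ. Mat.*, vol. 35, pp. 155–168.
- KOROVKIN, P. P., (1960): *Linear Operators and Approximation Theory*, Hindustan Publ. Corp., Delhi.
- MALLAT, S., (2009): *A Wavelet Tour of Signal Processing*, 3rd ed., Academic Press.
- PARZEN, E., (1962): On Estimation of a Probability Density Function and Mode, *Ann. Math. Stat.*, vol. 33, pp. 1065–1076.
- ROSENBLATT, M., (1956): Remarks on Some Nonparametric Estimates of a Density Function, *Ann. Math. Stat.*, vol. 27, pp. 832–837.
- SHISHA, O. and MOND, B., (1968): The Degree of Convergence of Sequences of Linear Positive Operators, *Proc. Nat. Acad. Sci. U.S.A.*, vol. 60, pp. 1196–1200.
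- SKORSKI, M., (2019): Kernel Density Estimation Bias under Minimal Assumptions, arXiv:1901.00331.
- STEIN, E. M., (1970): *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press.
- TSYBAKOV, A. B., (2009): *Introduction to Nonparametric Estimation*, Springer, New York.
- WALTER, G. and BLUM, J., (1979): Probability Density Estimation Using Delta Sequences, *Ann. Statist.*, vol. 7, pp. 328–340.
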